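# The Minimax Regret of Restless Bandits with a Common Long-Memory Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward sequences often have long memory, and it is natural to ask what this costs a bandit learner. We answer this question for Gaussian restless bandits in which each reward is the sum of a bounded mean, an arm-specific process with geometrically decaying memory, white noise, and a stationary factor shared by all arms. The factor may be any geometrically filtered mixture of AR(1) processes with non-negative coefficients. This class contains the ARFIMA$(p,d,q)$ processes with $0<d<1/2$. Regret is measured on the rewards actually received, against the optimal history-dependent policy that knows the model.

For any fixed number $n\ge4$ of arms and every such factor, with spectral density $f$, the minimax regret over $T$ rounds equals
$$\min_{1\le k\le T}\Big\{\sqrt{T\,(1+f(1/k))}+\big(T^2\,(1+f(1/k))/k\big)^{1/3}\Big\}$$
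up to a factor $T^{o(1)}$. For an ARFIMA factor it is $T^{(1+2d)/(2+2d)}$ up to logarithmic factors. Switching arms is free, and either source of dependence alone permits regret $T^{1/2+o(1)}$. The upper bound is attained by an algorithm, `LM-ELIM`, that does not know $f$. The algorithm is not computationally efficient.

## 1 Introduction

Demand, traffic and volatility fluctuate on all time scales. Such series are commonly described by ARFIMA$(p,d,q)$ processes, whose correlations decay like $t^{2d-1}$ (Granger and Joyeux [1980], Hosking [1981]). Granger [1980] showed that this behavior arises when many AR(1) processes are aggregated. In a decision problem, it is therefore natural to model long memory as an aggregate factor that affects all options, alongside short-lived fluctuations specific to each option.

Anonymous [2025] brought ARFIMA rewards into bandit learning and stated a regret bound of order $T^{2d+1/2}$, up to logarithms. That bound is sublinear only for $d<1/4$, concerns reconstructed short-memory rewards, and has no accompanying lower bound. Moving-average terms and evaluation on the ARFIMA rewards themselves are left there as open directions. Behind these lies a basic question: does long memory raise the minimax regret, and by how much?

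We study this question in a restless setting, where all arms evolve at every round and only the played arm is observed. An action then determines both what the learner earns and what it can forecast.

### 1.1 Original Contribution

Under the assumptions of Section 2.2, we prove three results.

1. **A lower bound for every factor** (Theorem 4.5). With four arms, an ARFIMA factor forces regret $\Omega(T^{(1+2d)/(2+2d)})$, even if only the means are unknown. Moving-average arms create an implicit cost for changing behavior, and the factor hides the means from a learner that changes rarely.
2. **An upper bound that adapts to the factor** (Theorem 4.4). Without knowing the means, the arm dynamics or the factor, `LM-ELIM` matches the lower bound up to $T^{o(1)}$ for fixed $n$. For ARFIMA factors it matches up to logarithms, given any positive lower bound on $d$.
3. **A bound on the value of the past** (Theorem 2.5). When the model is known, also knowing the whole past is worth only $O(\log^4T)$ over $T$ rounds, however slowly the factor's correlations decay. This replaces the usual mixing assumption.

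### 1.2 Related Work

In autoregressive bandits (Bacchiocchi et al. [2024]) and their long-memory version (Anonymous [2025]), actions select the coefficients of one fully observed process, and a myopic policy is optimal. Those models and ours are not nested, so our theorems do not apply to them.

Restless bandits with autoregressive or linear Gaussian rewards were studied by Chen et al. [2023], Gornet and Sinopoli [2024] and Trella et al. [2024]. Their benchmark sees the hidden state, so regret is in general linear. Ortner et al. [2012] use our benchmark and obtain $\tilde O(\sqrt T)$ regret for finite Markov chains. Grünewälder and Khaleghi [2019], Zadorozhnyi et al. [2019] and Khaleghi [2024] treat mixing rewards with algorithms that target the best stationary mean. To our knowledge, no minimax rate against the optimal policy was known under long memory.

The closest lower bounds concern adversarial bandits with an explicit switching cost (Cesa-Bianchi et al. [2013], Dekel et al. [2014], Gan [2026]). We borrow their idea of hiding a gap behind a common drifting process. Gan [2026] also exploits the fact that observations near a switch are the most informative, as our algorithm does. In our setting the cost of switching has to be derived from the filtering problem.

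Our tools include innovations (Kailath [1968]), the information between past and future (Bialek et al. [2001]), and the small approximate dimension of geometric sequences, which also underlies spectral filtering (Hazan et al. [2017]). The algorithm uses the two-sample variance of Allan [1966], barycentric spanners (Awerbuch and Kleinberg [2008]), and elimination with approximate features (Lattimore et al. [2020]).

## 2 Problem Formulation

We describe the setting (Section 2.1), the assumptions (Section 2.2), the regret (Section 2.3), and three properties of the reward process (Section 2.4). All proofs are in Appendix A.

**Notation.** Let $[\![n]\!]=\{1,\dots,n\}$, and assume $T\ge3$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the constants $\Lambda,\rho$ below. We write $\|\cdot\|_F$ for the Frobenius norm. The sub-Gaussian norm is $\|\xi\|_{\rm sg}=\inf\{s>0:\mathbb Ee^{\xi^2/s^2}\le2\}$, and the sub-exponential norm is $\|\xi\|_{\rm se}=\inf\{s>0:\mathbb Ee^{|\xi|/s}\le2\}$.

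### 2.1 Restless Bandits with a Common Factor

For $t\in\mathbb Z$ and $u\in[\![n]\!]$, the reward of arm $u$ is
$$Y_t(u)=\mu(u)+X_t(u)+Z_t+\varepsilon_t(u).\tag{1}$$
Here $X$, $Z$ and $\varepsilon$ are independent, centered, stationary Gaussian processes, and the $\varepsilon_t(u)$ are independent standard normal variables. At round $t\in[\![T]\!]$ the learner chooses $u_t$, then receives and observes $y_t=Y_t(u_t)$.

### 2.2 Assumptions

The learner knows $n$, $T$, and two constants $\Lambda>0$ and $\rho\in(0,1)$.

**Assumption 2.1.** (Bounded means). $|\mu(u)|\le\Lambda$ for every $u$.

**Assumption 2.2.** (Short-memory arms). $X_t(u)=\sum_{j\ge0}\langle\mathbf a_j(u),\boldsymbol\eta_{t-j}\rangle$, where the $\boldsymbol\eta_t$ are independent standard normal vectors and $\|\mathbf a_j(u)\|\le\Lambda\rho^j$.

**Assumption 2.3.** (Aggregated factor). $\operatorname{Cov}(Z_0,Z_t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\omega}f(\omega)\,d\omega$, where
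$$f(\omega)=|\phi(e^{i\omega})|^2f_0(\omega),\qquad f_0(\omega)=\int_{[0,1)}\frac{\lambda(dx)}{|1-xe^{i\omega}|^2}.$$
The filter $\phi(z)=\sum_{j\ge0}\phi_jz^j$ has real coefficients with $|\phi_j|\le\Lambda\rho^j$. The probability measure $\lambda$ satisfies $\int(1-x)^{-1}\lambda(dx)<\infty$.

A *model* $\theta$ is a specification of (1) satisfying these assumptions. Assumption 2.2 covers stable vector ARMA processes of unknown orders and allows correlation between arms. Assumption 2.3 places no uniform bound on the variance or the correlation time of $Z$. Section 5 shows that it covers ARFIMA processes.

### 2.3 Policy and Regret

A policy $\pi$ chooses $u_t$ from the past actions, the past rewards and an independent random seed. Its value and regret are
$$J_T(\pi)=\mathbb E\sum_{t=1}^Ty_t,\qquad R(\pi,T)=\sup_{\pi'}J_T(\pi')-J_T(\pi).$$
The competitor $\pi'$ may depend on the model, but it also has bandit feedback. The rate in our results is
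$$\mathcal R_T(f)=\min_{k\in[\![T]\!]}\Big\{\sqrt{TF(k)}+\big(T^2F(k)/k\big)^{1/3}\Big\},\qquad F(k)=1+f(1/k).\tag{2}$$
Informally, $k$ is the length of the windows in which two behaviors are compared, and $F(k)$ is the noise level at that scale. The first term is the usual cost of exploration. The second is the cost of alternating between the behaviors.

### 2.4 On the Stochastic Properties of the Reward Process

Define
$$D_t(u)=Y_t(u)-Y_t(1),\qquad W_t(u)=Y_t(u)-Y_0(1).$$
We call $D_t(u_t)$ the *relative reward*. Replacing $y_t$ by it in $J_T$ does not change the regret.

An *episode of length $h$* consists of an anchor round on arm 1, labeled $0$, followed by $h$ rounds. An *episode policy* observes only $w_t=W_t(u_t)$. It therefore ignores both the past and the current level of the rewards.

We realize the factor as
$$Z_t=\sum_{j\ge0}\phi_jZ^0_{t-j},\qquad Z^0_t=\sum_{j\ge0}\int x^j\,\zeta_{t-j}(dx),$$
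where the $\zeta_t$ are independent Gaussian white noises on $[0,1)$ with intensity $\lambda$. Let $\mathcal F_t$ be generated by $(\boldsymbol\eta_s,\zeta_s,\varepsilon_s)_{s\le t}$. Let $V_h$ be the largest expected relative reward of an episode policy over rounds $1,\dots,h$. Let $V_h^+$ be the same quantity for policies that also observe $\mathcal F_0$.

**Lemma 2.4.** *(Small Dimension) There is a linear space of dimension at most $Cn^2\log^2T$ that approximates, under every model, the mean and covariance of $(W_t(u))_{t\in[\![T]\!],u\in[\![n]\!]}$ to within $T^{-20}$ entrywise. Consequently, there is a finite set $\Theta$ of models, with $\log|\Theta|\le Cn^2\log^3T$, whose moments approximate those of every model to within $T^{-10}$.*

**Theorem 2.5.** *(Value of the Past) Let $n\le T$. Every model has a gain $g\in[0,C\sqrt{\log T}]$ such that, for all $h\le T$,*
$$|V_h-gh|+|V_h^+-gh|\le C\log^4T.$$

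**Lemma 2.6.** *(Decoupling) Let $I_1,\dots,I_M$ be fixed disjoint time intervals. Let $\xi_i$ be a centered function of the differences $Y_t(u)-Y_s(v)$ with $s,t\in I_i$. Then*
$$\Big\|\sum_i\xi_i\Big\|_{\rm sg}^2\le Cn\sum_i\|\xi_i\|_{\rm sg}^2,\qquad\Big\|\sum_i\xi_i\Big\|_{\rm se}\le Cn\sqrt M\max_i\|\xi_i\|_{\rm se}.$$

## 3 Algorithm

`Long-Memory Elimination (LM-ELIM)` has three stages. It chooses an episode length $\ell$ and a window length $k$, locates the model roughly, and then eliminates policies by comparing them in adjacent windows.

Set $L=\lceil C_1\log T\rceil$ and $\beta=(C_2n\log T)^6$. First $C_1$ and then $C_2$ are taken sufficiently large in terms of $\Lambda$ and $\rho$. The noise in a comparison of two windows is measured by
$$A(k)=\operatorname{Var}\Big(\sum_{t=1}^k\big(Y_t(1)-Y_{-t}(1)\big)\Big).\tag{3}$$

Given $\ell$, let $\pi_\theta$ be a deterministic optimal episode policy of length $\ell$ for model $\theta$, obtained by backward induction. Let $\Sigma_\theta$ be the covariance of $(W_t(1))_{t\in[\![\ell]\!]}$. For symmetric matrices, put $\langle P,P'\rangle_\theta=\operatorname{tr}(\Sigma_\theta^{-1}P\Sigma_\theta^{-1}P')$, with norm $\|\cdot\|_\theta$.

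A *sweep* of $\pi$ against $\pi_0$ consists of $\ell/k$ trials. Trial $j$ runs an episode of $\pi$ stopped at length $jk$, and then an episode of $\pi_0$ stopped at length $k$. It records the sum of the last $k$ rewards of the first episode minus the corresponding sum for the second. The *score* of the sweep is the sum of these records.

---

**Algorithm** `LM-ELIM`

**Input:** $n,T,\Lambda,\rho$ and a parameter $\delta\in(0,1/2]$.

*Stage 1: scales.*

1. Play arm 1 on $\lceil\beta^2\rceil$ stretches of $2\lceil\sqrt T\rceil+1$ rounds. For $k\le\sqrt T$, let $\hat A(k)$ be the average over the stretches of the squared sum in (3), taken around each midpoint.
2. Among powers of two $k\le\ell\le T^{1/2-\delta}$ with $\ell^3\hat A(k)\le Tk^2$, choose a pair with the largest $\ell$. Set $\tau=\lceil\beta^4T/\ell\rceil$ and $\epsilon=\beta\sqrt{\ell/\tau}$.

*Stage 2: localization.*

3. For each pair $(u,v)$, repeat $\tau$ times: play $u$ once and then $v$ for $L$ rounds. Discard $\theta'\in\Theta$ if, under $\theta'$, the first or second moment of some $Y_j(v)-Y_0(u)$, $j\in[\![L]\!]$, differs from its empirical value by more than $\beta/\sqrt\tau$.
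4. Run $\lceil\tau/\ell\rceil$ episodes of length $\ell$ on arm 1. Let $\hat\Sigma$ be the empirical second-moment matrix of $(w_t)_{t\in[\![\ell]\!]}$. Discard $\theta'$ unless, for all $\theta''\in\Theta$,
$$|\langle\Sigma_{\theta''}-\Sigma_{\theta'},\hat\Sigma-\Sigma_{\theta'}\rangle_{\theta'}|\le\epsilon\,\|\Sigma_{\theta''}-\Sigma_{\theta'}\|_{\theta'}.$$
5. Let $\Pi=\{\pi_{\theta'}:\theta'\text{ survives}\}$. Compute the features $\mathbf x_\pi\in\mathbb R^m$ of Lemma 4.2 around any survivor $\hat\theta$.

*Stage 3: elimination.*

6. Set $\Delta=\beta\ell$. While $\Delta>\beta m$:
   - Choose $\pi_0\in\Pi$ and at most $m$ policies $\pi^i\in\Pi$ such that every $\pi\in\Pi$ satisfies $\mathbf x_\pi=\sum_ib_i(\pi)\mathbf x_{\pi^i}$ with $|b_i(\pi)|\le1$.
   - For each $i$, run $M=\lceil\beta^2m^2\ell\hat A(k)/(k\Delta^2)\rceil$ sweeps of $\pi^i$ against $\pi_0$. Let $S_i$ be their average score.
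   - Keep the policies for which $\sum_ib_i(\pi)S_i$ is within $\Delta/4$ of its maximum over $\Pi$. Halve $\Delta$.
7. Run one remaining policy in episodes of length $\ell$.

---

The policies $\pi^i$ exist: take a basis of maximal volume in the span of the features and apply Cramer's rule. The algorithm stops at round $T$. If a step has no admissible choice, it plays arm 1 until the end.

## 4 Regret Analysis

We first analyze the policies that survive Stage 2 (Section 4.1). We then give the upper bound (Section 4.2) and the lower bound (Section 4.3).

### 4.1 Concentration for Nearby Models

In this subsection $T\ge\beta$. Fix $\ell\le T^{1/2-\delta}$, and let $\mathbf m_\theta,\mathbf K_\theta$ be the mean and covariance of $(W_t(u))_{t\in[\![\ell]\!],u\in[\![n]\!]}$. The white noise gives $\mathbf K_\theta\succeq\mathbf I$.

Call a covariance entry $((t,u),(t,v))$ with $u\ne v$ *hidden*. Two arms are never observed in the same round, so hidden entries do not affect the law of the observations. Let $\mathcal P$ be the linear map that overwrites each such entry by the entry $((t,1),(t,1))$. Define
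$$\operatorname{dist}(\theta'|\theta)=\|\mathbf K_\theta^{-1/2}(\mathbf m_{\theta'}-\mathbf m_\theta)\|+\|\mathbf K_\theta^{-1/2}\,\mathcal P(\mathbf K_{\theta'}-\mathbf K_\theta)\,\mathbf K_\theta^{-1/2}\|_F.$$
Two models are *close* if this quantity is at most $\kappa=T^{-\delta}/24$ in both directions.

**Lemma 4.1.** *(Localization) Suppose the true model $\theta$ is in $\Theta$. With probability at least $1-T^{-4}$, if Stage 2 is completed, then $\theta$ survives and every survivor is close to $\theta$.*

Let $G_h(\pi)$ be the expected relative reward of the episode policy $\pi$ over its first $h$ rounds, under the true model.

**Lemma 4.2.** *(Linear Features) Given $\hat\theta$, one can assign to each deterministic episode policy $\pi$ a vector $\mathbf x_\pi\in\mathbb R^m$ with first coordinate $1$, where $m\le\beta^{\lceil2/\delta\rceil}$, so that the following holds. Whenever the true model is close to $\hat\theta$, there is $\mathbf z\in\mathbb R^m$ with $|G_\ell(\pi)-\langle\mathbf x_\pi,\mathbf z\rangle|\le1$ for all $\pi$.*

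An arbitrary policy can have reward fluctuations proportional to the length of a window. Optimal policies of close models fluctuate much less.

**Theorem 4.3.** *(Window Concentration) Let $\theta'$ be close to the true model, and run $\pi_{\theta'}$. For every interval $I\subseteq[\![\ell]\!]$,*
$$\Big\|\sum_{t\in I}D_t(u_t)-\mathbb E\sum_{t\in I}D_t(u_t)\Big\|_{\rm sg}\le C\sqrt{|I|}\,\log^4T.$$

### 4.2 Regret Bound

**Theorem 4.4.** *(Upper Bound) Under Assumptions 2.1–2.3, for every $\delta\in(0,1/2]$,*
$$R(\texttt{LM-ELIM},T)\le(Cn\log T)^{60/\delta}\,\max\{\mathcal R_T(f),\,T^{1/2+\delta}\}.$$

### 4.3 Lower Bound

**Theorem 4.5.** *(Lower Bound) Let $n\ge4$, let $f$ satisfy Assumption 2.3, and let $T$ be sufficiently large in terms of $\Lambda,\rho$. There is an MA(1) process $X$ satisfying Assumption 2.2 with the following property. For every policy $\pi$, even one that knows $f$ and the law of $X$, some mean vector satisfying Assumption 2.1 gives*
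$$R(\pi,T)\ge c\,\mathcal R_T(f)/\sqrt{\log T}.$$
*If $F(k)\ge c_0k^{2d}$ for all $k$, where $0<d<1/2$, then some such mean vector gives $R(\pi,T)\ge c'T^{(1+2d)/(2+2d)}$. Here $c'>0$ depends only on $\Lambda,\rho,c_0,d$.*

Let $\mathfrak R_T(f)$ be the minimax regret over all models whose factor has spectral density $f$.

**Corollary 4.6.** *Fix $n\ge4$, $\Lambda$ and $\rho$. Uniformly over the densities in Assumption 2.3,*
$$\mathfrak R_T(f)=\mathcal R_T(f)\,T^{o(1)}.$$
*If $F(k)\asymp k^{2d}$ with $0<d<1/2$, then*
$$\Omega\big(T^{\frac{1+2d}{2+2d}}\big)\le\mathfrak R_T(f)\le T^{\frac{1+2d}{2+2d}}(\log T)^{O(1/d)}.$$

For the first claim, take $\delta=\sqrt{\log\beta/\log T}$ in Theorem 4.4 and use $\mathcal R_T(f)\ge\sqrt T$. This choice does not depend on $f$. For the second, take $\delta=d/(2+2d)$, and take $k\asymp T^{1/(2+2d)}$ in (2).

The excess over $\sqrt T$ needs both kinds of dependence:

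- If $Z=0$, the corollary gives regret $T^{1/2+o(1)}$.
- If $X=0$, the optimal policy is a fixed arm. Then `EXP3` (Auer et al. [2002]), run on $y_t-y_{t-1}$, has regret $\tilde O(\sqrt{nT})$ for every factor. Indeed, subtracting $y_{t-1}$ shifts all arms equally, and the shifted rewards are $O(\sqrt{\log nT})$ with high probability. Differencing was used in this way by Cesa-Bianchi et al. [2013].

## 5 Examples

**ARFIMA factors.** Put $s=|1-e^{i\omega}|^2$. For $0<d<1/2$,
$$s^{-d}=\frac{\sin\pi d}{\pi}\int_0^\infty\frac{z^{-d}}{s+z}\,dz.$$
The substitution $z=(1-x)^2/x$ gives $s+z=|1-xe^{i\omega}|^2/x$. Hence $s^{-d}$ is a mixture of AR(1) spectra. Evaluating at $\omega=\pi$ shows that the mixing measure has mass at most $4$.

Thus every causal, invertible ARFIMA$(p,d,q)$ process satisfies Assumption 2.3 for suitable $\Lambda,\rho$, with $F(k)\asymp k^{2d}$. The regret exponent rises continuously from $1/2$ to $2/3$ as $d$ ranges over $(0,1/2)$.

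**Weak long memory.** If $f=\nu^2s^{-d}$ with $\nu\le1$, then
$$\mathcal R_T(f)\asymp\sqrt T+(\nu^2T^{1+2d})^{1/(2+2d)}.$$
The factor starts to affect the rate at amplitude $\nu\asymp T^{-d/2}$.

**One slow mode.** For an AR(1) factor with unit variance and coefficient $1-1/N$, where $1\le N\le T$, we have $F(k)\asymp1+\min\{k^2/N,N\}$. Therefore
$$\mathcal R_T(f)\asymp\min\{\sqrt{NT},\;T^{2/3}N^{-1/6}\}.$$
The regret is not monotone in the correlation time.

## 6 Conclusion

We characterized the minimax regret of Gaussian restless bandits with a common aggregated factor in terms of the factor's spectral density, for any fixed $n\ge4$. For ARFIMA factors the exponent is $(1+2d)/(2+2d)$.

Our upper bound needs the differences between arms to have short memory, so arm-specific long memory remains open. The cases $n=2,3$, the optimal dependence on $n$, and efficient computation also remain open.

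## A Omitted Proofs

### A.1 Preliminaries

**The factor.** With $s=|1-e^{i\omega}|^2$, we have $f_0=\int((1-x)^2+xs)^{-1}\lambda(dx)$. Thus $f_0$ is non-increasing in $s$, while $sf_0$ is non-decreasing and at most $4$. The function $|\phi(e^{i\omega})|^2$ is even and has second derivative bounded by $C$. Hence
$$|f-\phi(1)^2f_0|\le C.\tag{4}$$
It follows that $F(1)\le C$ and that, for $0<\omega\le\omega'\le\pi$,
$$c\,(1+f(\omega'))\le1+f(\omega)\le C(\omega'/\omega)^2(1+f(\omega')).\tag{5}$$
The filter in (3) has modulus at most $C\min\{k^2|\omega|,1/|\omega|\}$. Splitting the spectral integral at $|\omega|=1/k$ and using (5) gives the upper bound in
$$2k\le A(k)\le CkF(k).\tag{6}$$
The lower bound comes from the white noise.

The increments $\nabla Z^0_t=Z^0_t-Z^0_{t-1}$ have autocovariance
$$\gamma_0(0)=\int\frac{2\,\lambda(dx)}{1+x},\qquad\gamma_0(t)=-\int x^{t-1}\frac{1-x}{1+x}\,\lambda(dx)\quad(t\ge1).\tag{7}$$
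In particular, $\sum_{t\in\mathbb Z}\gamma_0(t)=0$ and $\operatorname{Var}(\nabla Z_t)\le C$.

**Relative rewards.** The factor cancels in $D_t(u)$. With $\bar\mu(u)=\mu(u)-\mu(1)$, Assumption 2.2 gives, for $s\le t$,
$$\|\mathbb E[D_t(u)\mid\mathcal F_s]-\bar\mu(u)\|_{L^2}\le C\rho^{t-s},\qquad|\operatorname{Cov}(D_t(u),D_s(v))|\le C\rho^{t-s}.\tag{8}$$

**Innovations.** For a fixed action sequence, let $v_t$ be the variance of $w_t$ given $w_{<t}$, and let $e_t$ be the standardized prediction error. For an adaptive policy, evaluate these formulas along the realized action sequence.

The event $\{u_{1:t}=\mathbf u\}$ is determined by the seed and by $(W_s(\mathbf u_s))_{s<t}$. Therefore the conditional law of the rewards given the history is the one computed for the fixed sequence $\mathbf u$. In particular, the $e_t$ are independent standard normal variables, independent of the seed.

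The map from observations to innovations is causal and causally invertible. Policies therefore correspond exactly to *innovation rules*, which choose $u_t$ from the seed and $e_{<t}$. The conditional mean of $D_t(u_t)$ given the history before round $t$ is
$$\hat D_t=\bar\mu(u_t)+\sum_{r<t}\Psi_{t,r}e_r,\qquad|\Psi_{t,r}|\le C\rho^{t-r}\quad(r<t).\tag{9}$$
Here $\Psi_{t,r}=\operatorname{Cov}(D_t(u_t),e_r)$ is computed for a fixed action sequence, and so depends only on the actions. The bound follows from (8).

The same construction applies to the raw observations $y_t$. It also applies conditionally on $\mathcal F_0$, in which case we write $v_t^+,e_t^+,\Psi^+_{t,r}$. In that case $\bar\mu(u)$ in (9) is replaced by $\mathbb E[D_t(u)\mid\mathcal F_0]$.

### A.2 Proof of Lemma 2.4

For $x\in(0,1]$, the function $z\mapsto x^z$ has modulus at most $1$ when $\operatorname{Re}z\ge0$. By Cauchy's estimate, its Taylor polynomial of degree $N$ around $3a/2$ has error at most $3^{-N}$ on $[a,2a]$. Apply this on dyadic intervals with $N=C\log T$. We obtain a space $\mathcal S_0$ of dimension at most $C\log^2T$ that approximates every sequence $(x^t)_{0\le t\le T}$, $x\in[0,1]$, to any prescribed inverse polynomial accuracy. The approximant is measurable in $x$.

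Let $\mathcal S$ consist of the sequences that are arbitrary for $t\le L$ and equal $\varphi(t-L-1)$ for $t>L$, for some $\varphi\in\mathcal S_0$.

The autocovariance of $\nabla Z$ is $\gamma(t)=\sum_{i,j}\phi_i\phi_j\gamma_0(t+i-j)$. Truncating to $i,j\le L$ changes it by at most $C\rho^L$. By (7), for $t>L$ the truncated sum is the integral of $x^{t-L-1}$ against a signed measure of total variation at most $C$. So $\gamma$ is within $T^{-30}$ of $\mathcal S$.

The covariances of $X$ at lags above $L$ are at most $T^{-30}$. The moments of $W$ are affine functions of $\mu$, $\gamma$ and the covariances of $X$, with entrywise Lipschitz constant $O(T^2)$. This proves the first claim. These moments are bounded by $CT^2$, so a volume argument gives the second. ∎

### A.3 Proof of Theorem 2.5

**Step 1: the past carries little information.** Fix an action sequence of length $h\le T$, and put $\iota_t=1-v_t^+/v_t$. We claim that
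$$\sum_{t\le h}\iota_t\le C\log^3T.\tag{10}$$
Let $P$ be the covariance of $\mathbb E[w\mid\mathcal F_0]$. Since $\operatorname{Cov}(w\mid\mathcal F_0)\succeq\mathbf I$,
$$\sum_t\iota_t\le\sum_t\log\frac{v_t}{v_t^+}=\log\frac{\det\operatorname{Cov}(w)}{\det\operatorname{Cov}(w\mid\mathcal F_0)}\le\log\det(\mathbf I+P).$$

For bounded $\varphi$, define $\mathcal J(\varphi)=-\sum_{j\ge0}\int\varphi(x)(1-x)x^j\,\zeta_{-j}(dx)$. Then $\|\mathcal J(\varphi)\|_{L^2}\le\|\varphi\|_\infty$, and $\mathbb E[\nabla Z^0_t\mid\mathcal F_0]=\mathcal J(x^{t-1})$ for $t\ge1$. For $t>L$, up to an $L^2$ error $C\rho^L$,
$$\mathbb E[\nabla Z_t\mid\mathcal F_0]=\mathcal J\Big(x^{t-L-1}\sum_{j\le L}\phi_jx^{L-j}\Big).$$
So this sequence is within $T^{-30}$, coordinatewise in $L^2$, of a random element of $\mathcal S$.

The other contributions to $\mathbb E[w_t\mid\mathcal F_0]-\mathbb Ew_t$ are a random constant and $\mathbb E[X_t(u_t)\mid\mathcal F_0]$. The latter has norm at most $C\rho^L$ for $t>L$. Hence $\mathbb E[w\mid\mathcal F_0]-\mathbb Ew$ is within mean square distance $1$ of a fixed space of dimension $C\log^2T$.

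All but the $C\log^2T$ largest eigenvalues of $P$ therefore sum to at most $1$. The largest are at most $CT^3$. This proves (10).

**Step 2: the two filters nearly agree.** Put $B_{rj}=\operatorname{Cov}(e_r,e_j^+)$. Then
$$e_r=\mathbb E[e_r\mid\mathcal F_0]+\sum_{j\le r}B_{rj}e_j^+,\qquad B_{rr}=\sqrt{1-\iota_r}.$$
For $j<r$, the variable $e_r^+$ is orthogonal to $e_j$ and $e_j^+$, and $e_r$ is orthogonal to $e_j$. Therefore
$$B_{rj}=\operatorname{Cov}(e_r-B_{rr}e_r^+,\;e_j^+-B_{jj}e_j).$$
The two arguments have variances $\iota_r$ and $\iota_j$. Thus $|B_{rj}-\mathbb 1_{\{r=j\}}|\le\sqrt{\iota_r\iota_j}$ for all $j\le r$. Taking covariances with $D_t(u_t)$ and using (8) and (10), we get, for every action sequence,
$$\sum_{r<t\le h}|\Psi_{t,r}-\Psi^+_{t,r}|\le C\sum_tt\rho^t+C\sum_{j\le r<t}\rho^{t-j}(\iota_r+\iota_j)\le C\log^3T.\tag{11}$$

**Step 3: imitation.** Write a policy that observes $\mathcal F_0$ as an innovation rule. An episode policy can sample an independent copy of the past and feed its own innovations to that rule. The joint law of the past used by the rule, the innovations and the actions is the same for both policies. By (9) and (11), their values differ by at most
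$$\sum_t\mathbb E\max_u\big|\mathbb E[D_t(u)\mid\mathcal F_0]-\bar\mu(u)\big|+C\log^3T\;\mathbb E\max_{r\le h}|e_r|\le C\log^4T.$$
Hence $V_h\le V_h^+\le V_h+C\log^4T$.

**Step 4: the gain.** By stationarity, $V_h^+$ is subadditive. Put $g=\lim_hV_h^+/h=\inf_hV_h^+/h$. Then $0\le g\le V_1^+\le C\sqrt{\log T}$ and $V_h^+\ge gh$. Concatenating $N$ episodes gives $NV_h\le V^+_{N(h+1)}$, so $V_h\le g(h+1)$. Together with Step 3, this proves the theorem. ∎

### A.4 Proof of Lemma 2.6

We use Theorem 1(i) of Chen et al. [2015]. It states that if jointly Gaussian vectors $N_1,\dots,N_M$ have joint covariance at most $p$ times its block-diagonal part, then
$$\mathbb E\prod_i\varphi_i(N_i)\le\prod_i\big(\mathbb E\varphi_i(N_i)^p\big)^{1/p}$$
for all non-negative measurable $\varphi_i$. We verify the hypothesis, with $p=Cn$, for the differences within the intervals $I_i$.

Let $\alpha^i(t,u)$ be an array supported on $I_i\times[\![n]\!]$ with sum zero, and let $\alpha=\sum_i\alpha^i$. Put
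$$\mathcal E(\alpha)=\operatorname{Var}\Big(\sum_{t,u}\alpha(t,u)Z_t^0\Big).$$
Summation by parts writes the sum for $\alpha^i$ as $\sum_tb_t^i\nabla Z_t^0$, with $b^i$ supported on $I_i$. With $b=\sum_ib^i$, (7) gives
$$\mathcal E(\alpha)=\sum_{s<t}|\gamma_0(t-s)|\,(b_t-b_s)^2.$$
At most two indices $i$ contribute to each difference $b_t-b_s$. Hence $\mathcal E(\alpha)\le2\sum_i\mathcal E(\alpha^i)$.

By (4) and Assumption 2.2, every array satisfies
$$\big|\operatorname{Var}\langle\alpha,Y\rangle-\phi(1)^2\mathcal E(\alpha)\big|\le Cn\|\alpha\|^2,\qquad\|\alpha\|^2\le\operatorname{Var}\langle\alpha,Y\rangle.$$
So $\operatorname{Var}\langle\alpha,Y\rangle\le Cn\sum_i\operatorname{Var}\langle\alpha^i,Y\rangle$, as required.

We conclude that $\mathbb Ee^{z\sum_i\xi_i}\le\prod_i(\mathbb Ee^{pz\xi_i})^{1/p}$ for real $z$. The right side is at most $\exp(Cpz^2\sum_i\|\xi_i\|_{\rm sg}^2)$, which gives the first claim. It is at most $C$ when $|z|\le c/(p\sqrt M\max_i\|\xi_i\|_{\rm se})$, which gives the second. ∎

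### A.5 Proof of Lemma 4.1

We may assume $\tau\le T$. Note that $\epsilon\le T^{-\delta}/\beta$. Write $\Sigma=\Sigma_\theta$.

For $w\sim\mathcal N(0,\Sigma)$ and symmetric $P$, we have $\|w^\top Pw-\operatorname{tr}P\Sigma\|_{\rm se}\le C\|\Sigma^{1/2}P\Sigma^{1/2}\|_F$. The variables averaged in line 3 have sub-exponential norm at most $CL^2$. Apply Lemma 2.6 and a union bound over $\ell$, the tested moments and $\Theta^2$. With probability at least $1-T^{-4}$, all empirical moments in line 3 are within $\beta/\sqrt\tau$ of the truth, and
$$|\operatorname{tr}P(\hat\Sigma-\Sigma)|\le\epsilon\|\Sigma^{1/2}P\Sigma^{1/2}\|_F\quad\text{for all }P=\Sigma_{\theta'}^{-1}(\Sigma_{\theta''}-\Sigma_{\theta'})\Sigma_{\theta'}^{-1}.\tag{12}$$
On this event $\theta$ survives. Let $\theta'$ be any survivor.

**The common part.** Put $z=\|\Sigma-\Sigma_{\theta'}\|_{\theta'}$, so that $\Sigma\preceq(1+z)\Sigma_{\theta'}$. The test with $\theta''=\theta$, together with (12), gives $z^2\le\epsilon z+\epsilon(1+z)z$. Thus $z\le4\epsilon$, and also $\|\Sigma-\Sigma_{\theta'}\|_\theta\le8\epsilon$.

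Write $\mathbf K_\theta=\Sigma_\theta\otimes\mathbf 1\mathbf 1^\top+\mathbf E_\theta$. The first term is the covariance of the array $W_t(u)-D_t(u)$. By (8) and $\mathbf K_\theta\succeq\mathbf I$, it is at most $Cn\mathbf K_\theta$. Therefore
$$\|\mathbf K_\theta^{-1/2}\big((\Sigma_{\theta'}-\Sigma_\theta)\otimes\mathbf 1\mathbf 1^\top\big)\mathbf K_\theta^{-1/2}\|_F\le Cn\|\Sigma_{\theta'}-\Sigma_\theta\|_\theta\le Cn\epsilon.$$
The map $\mathcal P$ leaves this part unchanged and sets the hidden entries of $\mathbf E_{\theta'}-\mathbf E_\theta$ to zero.

**The remaining part.** Let
$$\Gamma_j(u,v)=\operatorname{Var}(Y_j(v)-Y_0(u))-\operatorname{Var}(Y_j(1)-Y_0(1)).$$
By polarization, for $t\le s$,
$$\mathbf E((t,u),(s,v))=\tfrac12\big[\Gamma_t(1,u)+\Gamma_s(1,v)-\Gamma_{s-t}(u,v)\big].$$
The factor cancels in $\Gamma_j$. For $j\ge L$, up to an error $T^{-20}$,
$$\Gamma_j(u,v)=\operatorname{Var}X_0(u)+\operatorname{Var}X_0(v)-2\operatorname{Var}X_0(1).$$

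This has two consequences. First, line 3 makes the two models agree on every $\Gamma_j$, $j\ge1$, to within $C\beta/\sqrt\tau$. Since $\Gamma_0(u,u)=0$, the same holds for every non-hidden entry of $\mathbf E$. Second, all but $Cn^2L\ell$ entries of $\mathbf E$ are at most $2T^{-20}$ in absolute value. Hence
$$\|\mathcal P(\mathbf E_{\theta'}-\mathbf E_\theta)\|_F\le Cn\sqrt L\,\epsilon.$$

Line 3 also gives $\|\mathbf m_{\theta'}-\mathbf m_\theta\|\le2\sqrt n\,\epsilon$. Since $\mathbf K_\theta\succeq\mathbf I$, we obtain $\operatorname{dist}(\theta'|\theta)\le Cn\sqrt L\,\epsilon\le\kappa$. The same argument applies with the two models exchanged. ∎

### A.6 Proof of Lemma 4.2

For close models, define the Gaussian law
$$Q_{\theta'|\theta}=\mathcal N\big(\mathbf m_{\theta'},\;\mathbf K_\theta+\mathcal P(\mathbf K_{\theta'}-\mathbf K_\theta)\big).$$
It differs from the law of $W$ under $\theta'$ only in hidden entries. So every episode policy has the same law of actions and observations under both. It also has the same expected relative reward, because $D_t(u_t)=w_t-W_t(1)$ and $\mathbb EW_t(1)=0$.

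We use two standard facts.

- The transform $(\mathcal B\varphi)(z)=\mathbb E[\varphi(\xi)e^{z^\top\xi-z^\top z/2}]$, with $\xi\sim\mathcal N(0,\mathbf I)$, is an isometry into $L^2$ of the standard complex Gaussian measure (Bargmann [1961]).
- A polynomial $\chi$ of degree at most two in Gaussian variables satisfies $\|\chi\|_{L^p}\le(p-1)\|\chi\|_{L^2}$ for $p\ge2$. This is hypercontractivity (Janson [1997, Chapter 5]).

Suppose $\|\mathbf h\|+\|\mathbf H\|_F\le\kappa'\le1/12$. The density of $\mathcal N(\mathbf h,\mathbf I+\mathbf H)$ relative to $\mathcal N(0,\mathbf I)$ is square integrable. Its transform is $e^\chi$, where $\chi(z)=\mathbf h^\top z+\frac12z^\top\mathbf Hz$ and $\|\chi\|_{L^2}\le\kappa'$. Hypercontractivity gives
$$\|\chi^j/j!\|_{L^2}\le(2e\kappa')^j,\qquad\text{and hence}\qquad\|e^\chi\|_{L^2}\le2.\tag{13}$$

Now standardize $W$ under $\hat\theta$, and let $\theta$ be the true model. Then $Q_{\theta|\hat\theta}$ has the above form with $\kappa'=\kappa$. Let $\varphi_\pi=\sum_{t\le\ell}D_t(u_t)$, viewed as a function of the standardized vector. We have $\|\varphi_\pi\|_{L^2}\le CT$ and
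$$G_\ell(\pi)=\langle\mathcal B\varphi_\pi,e^\chi\rangle.$$

The polynomial $\chi$ is a known linear function of $(\mathbf m_\theta-\mathbf m_{\hat\theta},\mathbf K_\theta-\mathbf K_{\hat\theta})$. By Lemma 2.4, it is within $CT^{-18}$ of a known real space $\mathcal Q$ of quadratics, of dimension at most $Cn^2\log^2T$. Let $\tilde\chi$ be its orthogonal projection onto $\mathcal Q$.

By Hölder's inequality and hypercontractivity,
$$\|\chi^j-\tilde\chi^j\|_{L^2}\le j(2j)^j\kappa^{j-1}\|\chi-\tilde\chi\|_{L^2}.$$
With $r=\lceil2/\delta\rceil$, this and (13) give
$$\Big\|e^\chi-\sum_{j\le r}\tilde\chi^j/j!\Big\|_{L^2}\le2(2e\kappa)^{r+1}+CT^{-18}\le CT^{-2}.$$

The truncated sum lies in the real span of products of at most $r$ elements of $\mathcal Q$. This span has dimension at most $(\dim\mathcal Q+1)^r$. Let $\mathbf x_\pi$ consist of a $1$ followed by the inner products of $\mathcal B\varphi_\pi$ with a basis of the span. Let $\mathbf z$ consist of a $0$ followed by the coordinates of the truncated sum. The error is at most $C/T\le1$. ∎

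### A.7 Proof of Theorem 4.3

We first work under $Q=Q_{\theta'|\theta}$, where $\theta$ is the true model. The law of the history and the coefficients in (9) are the same as under $\theta'$. Let $g'$ be the gain of $\theta'$. Write $I=\{s+1,\dots,s+h\}$, and let $\mathcal H_t$ be the history through round $t$.

**Step 1: conditional means.** Let $U_t(u_{1:t},e_{1:t})$ be the optimal expected relative reward over rounds $t+1,\dots,\ell$. By (9), it is a supremum, over innovation rules for the remaining rounds, of affine functions of $e_{1:t}$. Hence it is $C\rho^{t-r}$-Lipschitz in $e_r$.

Fix $u_{1:t}$ with $t<\ell$, and average $U_t$ over standard normal $e_{1:t}$. The result is the best value available after this fixed prefix. Under $\theta'$ it is at most $V^+_{\ell-t}$. It is at least $V_{\ell-t-1}$, since the learner may start a new episode. Theorem 2.5 and the Lipschitz bounds give, along any trajectory and for all $t\le\ell$,
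$$|U_t-g'(\ell-t)|\le C\log^4T+C\max_{r\le\ell}|e_r|.$$

The Bellman equation for $\pi_{\theta'}$ reads $U_{t-1}=\hat D_t+\mathbb E[U_t\mid\mathcal H_{t-1}]$. Therefore
$$\sum_{t\in I}\hat D_t=U_s-U_{s+h}+\sum_{t\in I}\big(U_t-\mathbb E[U_t\mid\mathcal H_{t-1}]\big).$$
Given $\mathcal H_{t-1}$, each term of the last sum is a centered $C$-Lipschitz function of $e_t$. Thus
$$\Big\|\sum_{t\in I}\hat D_t-g'h\Big\|_{\rm sg}\le C\sqrt h\,\log^4T.$$

**Step 2: realized rewards.** For every fixed action sequence, $\operatorname{Var}_Q(\sum_{t\in I}D_t(u_t))\le Ch$. Indeed, covariances at different times agree with those under $\theta'$, and the covariance of $Q$ is at most $2\mathbf K_\theta$.

Given $\mathcal H_{s+h}$, the sum $\sum_{t\in I}(D_t(u_t)-\hat D_t)$ is therefore Gaussian with variance at most $Ch$. Its conditional mean is
$$\sum_{r\in I}b_re_r,\qquad b_r=\sum_{t\in I,\;t\le r}\Psi_{t,r},$$
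with covariances taken under $Q$.

Bessel's inequality gives $\sum_{r\in I}(\sum_{t\in I}\Psi_{t,r})^2\le Ch$, and (9) gives $\sum_{t>r}|\Psi_{t,r}|\le C$. So $\sum_rb_r^2\le Ch$ for every action sequence. Each $b_r$ is $\mathcal H_{r-1}$-measurable, so the conditional mean has sub-Gaussian norm at most $C\sqrt h$. Combining the two steps, under $Q$,
$$\Big\|\sum_{t\in I}D_t(u_t)-g'h\Big\|_{\rm sg}\le C\sqrt h\,\log^4T.$$

**Step 3: change of measure.** Standardize under $Q$ and apply (13) with $\kappa'=2\kappa$. The true law has a density relative to $Q$ of $L^2$ norm at most $2$. By Cauchy–Schwarz, sub-Gaussian norms grow by at most a constant factor when we pass to the true law. Centering costs another constant factor. ∎

### A.8 Proof of the Upper Regret Bound

The regret is always at most $CT\sqrt{\log2n}$, so we may assume $T\ge\beta$.

**Step 1: reduction to $\Theta$.** Let $\theta^\circ\in\Theta$ approximate the true model as in Lemma 2.4. The two covariances of $(W_t(u))_{t\le T}$ are at least $\mathbf I$. The Gaussian formula for relative entropy and Pinsker's inequality then bound the total variation distance by $CT^{-8}$.

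A total relative reward has second moment at most $CT^3$. So, for policies that use only reward differences, its expectation changes by at most $C$ between the two models. This covers `LM-ELIM` and all episode policies.

By Theorem 2.5, the optimal expected relative reward is at most $V_T^+\le V_T+C\log^4T$. Up to an additive $C\log^4T$, it therefore suffices to bound
$$\mathbb E\sum_{t\le T}\big(g-D_t(u_t)\big)\tag{14}$$
under $\theta^\circ$, with $g$ its gain. For $k\le\sqrt T$, the two values of $A(k)$ differ by at most $1$, so (6) still holds with the original $F$. From now on the true model is $\theta\in\Theta$.

**Step 2: the good event.** Call a *batch* either the consecutive sweeps of one policy in one iteration of line 6, or the final run in line 7. For fixed policies, the mean score of a sweep of $\pi$ against $\pi_0$ is
$$G_\ell(\pi)-(\ell/k)\,G_k(\pi_0).\tag{15}$$
With probability at least $1-CT^{-4}$, all of the following hold.

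- (a) $|g-D_t(u)|\le\beta$ for all $t\le T$ and all $u$.
- (b) $A(k)/2\le\hat A(k)\le2A(k)$ for all $k\le\sqrt T$.
- (c) The conclusion of Lemma 4.1 holds.
- (d) The average score of each completed batch of $M$ sweeps is within $\frac\beta{32}\sqrt{\ell A(k)/(kM)}$ of (15).
- (e) In each batch, the total relative reward of the completed episodes is within $\beta\sqrt T$ of the sum of their values $G_h(\cdot)$.

Item (a) is a Gaussian tail bound. Item (b) follows from the second part of Lemma 2.6.

For (d) and (e), first fix $k$, $\ell$, the starting round, the number of episodes, and two models in $\Theta$ that are close to $\theta$. The record of a trial is the difference of two window sums of relative rewards, plus a centered Gaussian variable of variance $A(k)$. By Theorem 4.3 and (6), its centered sub-Gaussian norm is at most $C\sqrt{A(k)}\log^4T$. The relative reward of an episode of length $h$ has centered norm at most $C\sqrt h\log^4T$.

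Now apply Lemma 2.6 and a union bound over the at most $|\Theta|^2T^5$ fixed choices. The resulting multiplier is at most $Cn^{3/2}\log^{11/2}T\le\beta/32$. By (c), the union bound covers the choices that the algorithm makes adaptively.

The complement of the good event contributes at most $C$ to (14), by Cauchy–Schwarz. We now work on the good event.

**Step 3: the episode length.** Put $R=\max\{\mathcal R_T(f),T^{1/2+\delta}\}$. We show that
$$T/\ell\le CR.\tag{16}$$
The pair $k=\ell=1$ is admissible, so we may assume that $T/R$ exceeds a large constant. By (5), there is a power of two $k_*$ with
$$TF(k_*)\le CR^2,\qquad T^2F(k_*)/k_*\le CR^3.$$
Let $\ell'$ be the largest power of two not exceeding $c_1T/R$, and let $k'=\min\{k_*,\ell'\}$. By (b) and (6), $\ell'^3\hat A(k')/k'^2\le C\ell'^3F(k')/k'$.

If $k'=k_*$, this is at most $Cc_1^3T$. If $k'=\ell'$, it is at most $C\ell'^2F(k_*)\le Cc_1^2T$. For small $c_1$, the pair $(k',\ell')$ is therefore admissible, which proves (16).

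**Step 4: elimination is correct.** We claim that, whenever the loop condition in line 6 is checked, $\pi_\theta\in\Pi$ and $V_\ell-G_\ell(\pi)\le\Delta$ for all $\pi\in\Pi$. This holds initially, by (c) and $\Delta=\beta\ell$.

The first feature coordinate forces $\sum_ib_i(\pi)=1$. By (b), (d) and Lemma 4.2, the estimate $\sum_ib_i(\pi)S_i$ differs from (15) by at most
$$\Delta/16+(m+1)\le\Delta/8.$$
The term in (15) involving $\pi_0$ is the same for all $\pi$. So $\pi_\theta$ is kept, and every kept policy has gap at most $\Delta/2$. The claim follows by induction.

**Step 5: summing the losses.** Consider a policy with gap at most $\Delta$, stopped at length $h$. Its remaining rounds would have had expected relative reward at most $V^+_{\ell-h}$. Hence $G_h(\pi)\ge V_\ell-\Delta-V^+_{\ell-h}$, and Theorem 2.5 gives
$$g(h+1)-G_h(\pi)\le\Delta+\beta.\tag{17}$$

One iteration of line 6 has at most $2m(\ell/k)M$ episodes. We use $\beta m<\Delta\le\beta\ell$, $\hat A(k)\ge k$ and the constraint in line 2. The sum of (17) over these episodes is at most
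$$\frac{4m\ell}{k}\Big(\Delta+\frac{\beta^2m^2\ell\hat A(k)}{k\Delta}\Big)\le8\beta m^2\,\frac{\ell^2\hat A(k)}{k^2}\le8\beta m^2\,\frac T\ell.$$
There are at most $\log_2T$ iterations. The other contributions to (14) are:

- line 7, which costs at most $2\beta mT/\ell$ by (17);
- the deviations in (e), which total at most $(m\log_2T+1)\beta\sqrt T$;
- Stages 1 and 2 and one unfinished episode, which cost at most $C\beta^6T/\ell$ by (a).

Since $T/\ell\ge\sqrt T$, the total is at most $\beta^7m^2T/\ell$. If the horizon ends during Stage 1, the total is simply at most $C\beta^3\sqrt T$. By (16) and $m\le\beta^{\lceil2/\delta\rceil}$, the regret is at most $\beta^{10/\delta}R$. ∎

### A.9 Proof of the Lower Regret Bound

**The instance.** Label each arm by a pair $(a,s)\in\{\pm1\}^2$, using every pair at least once. We call $a$ the *group* of the arm. With independent standard white noises $\eta^{+1},\eta^{-1}$, set
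$$X_t(a,s)=\sqrt b\,(\eta_t^a+s\,\eta_{t-1}^a),\qquad\mu_\pm(a,s)=\pm a\Delta/2.$$
Let $\bar v$ be a constant, depending only on $\Lambda,\rho$, with $\bar v\ge8+\operatorname{Var}(\nabla Z_t)$. Take $b=\min\{\Lambda^2\rho^2,1/(16\sqrt{\bar v})\}$.

For an action sequence $(a_t,s_t)$, put $x_t=b\,s_t\,\mathbb 1_{\{a_t=a_{t-1}\}}$ for $t\ge2$. Thus $x_t=0$ exactly at a change of group. The covariance $\Sigma(x)$ of $y_{1:T}$ is $(1+2b)\mathbf I+\operatorname{Cov}(Z_{1:T})$, plus $x_t$ in positions $(t,t-1)$ and $(t-1,t)$. We extend this definition to all $x\in[-b,b]^{T-1}$. By diagonal dominance,
$$\Sigma(x)\succeq\mathbf I+\operatorname{Cov}(Z_{1:T}).\tag{18}$$

In this proof, $e_t$ and $v_t(x)$ are the innovations and prediction variances of $y_t$ under the true model. We have $v_t\ge1$, and $v_t\le\bar v$ for $t\ge2$.

Among the earlier observations, $X_t(u_t)$ is correlated only with $y_{t-1}$. Hence
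$$J_T(\pi)=\mathbb E\sum_t\mu(u_t)+\Phi(x),\qquad\Phi(x)=\mathbb E\sum_{t=2}^T\frac{x_te_{t-1}}{\sqrt{v_{t-1}(x)}}.\tag{19}$$

**Two properties of the prediction variances.** We have
$$v_r(x)=\min\{z^\top\Sigma(x)z:\;z_r=1,\;z_j=0\text{ for }j>r\}.$$
So $v_r$ is concave and depends only on $x_{\le r}$. By the Schur complement formula, it is a quadratic function of $x_r$ with leading coefficient $-1/v_{r-1}(x)$.

Let $z^r$ be the minimizer. Then $\partial v_r/\partial x_t=2z^r_tz^r_{t-1}$ and $\Sigma^{-1}=\sum_rz^r(z^r)^\top/v_r$. Since $v_r\ge1$ and $\Sigma\succeq\mathbf I$,
$$\sum_r\Big|\frac{\partial v_r^{-1/2}}{\partial x_t}\Big|\le\frac12\big[(\Sigma^{-1})_{t,t}+(\Sigma^{-1})_{t-1,t-1}\big]\le1.\tag{20}$$

**Step 1: changes of group are costly.** Let $N_{\rm bad}$ count the rounds spent in the worse group. Let $N_{\rm sw}$ count the rounds $3\le t\le T-1$ with $x_t=0$. We show that every policy satisfies
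$$R(\pi,T)\ge\Delta\,\mathbb EN_{\rm bad}+c\,\mathbb EN_{\rm sw}.\tag{21}$$

Write $\pi$ as an innovation rule. Let $\mathcal G_t$ be generated by the seed and $e_{\le t}$, so that $x_t$ is $\mathcal G_{t-1}$-measurable. We modify $x$ twice, keeping the innovations fixed.

*First modification.* Set $x'_t=b\operatorname{sign}(e_{t-1})$ if $t\ge3$ and $|e_{t-1}|\ge1/4$. Otherwise set $x'_t=x_t$. Let $N$ be the number of changed coordinates, and put
$$\alpha_r=b^{-1}\,\mathbb E[x'_{r+1}e_r\mid\mathcal G_{r-1}].$$
Then $|\alpha_r|\le1$. For $2\le r\le T-1$ we have $x'_{r+1}e_r/b\ge|e_r|-1/2$, so $\alpha_r\ge1/4$. By (20),
$$\begin{aligned}\Phi(x')-\Phi(x)&=\mathbb E\sum_t\frac{(x'_t-x_t)e_{t-1}}{\sqrt{v_{t-1}(x)}}+b\,\mathbb E\sum_{r<T}\alpha_r\big(v_r(x')^{-1/2}-v_r(x)^{-1/2}\big)\\&\ge\Big(\frac b{4\sqrt{\bar v}}-2b^2\Big)\mathbb EN\;\ge\;\frac b{8\sqrt{\bar v}}\,\mathbb EN.\end{aligned}$$

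*Second modification.* Obtain $x''$ by replacing each zero of $x'$ with $\pm b$, using independent fair signs. Averaging over the sign at time $r+1$ and then over $e_r$ gives
$$\Phi(x'')=b\,\mathbb E\sum_{r<T}\alpha_r\,v_r(x'')^{-1/2}.$$
Next, average $v_r(x'')$ over the sign at time $r$, and use concavity for the earlier signs. For $r\ge2$,
$$\mathbb E[v_r(x'')\mid\mathcal G_{r-1}]\le v_r(x')-\frac{b^2}{\bar v}\,\mathbb 1_{\{x'_r=0,\;r\ge3\}}.$$
The function $v\mapsto v^{-1/2}$ is convex and decreasing, and $v_1$ does not depend on $x$. Therefore
$$\Phi(x'')-\Phi(x')\ge\frac{b^3}{8\bar v^{5/2}}\;\mathbb E\,\#\{3\le r\le T-1:x'_r=0\}.$$

Each zero counted by $N_{\rm sw}$ is changed in one of the two modifications. So $\Phi(x'')\ge\Phi(x)+c\,\mathbb EN_{\rm sw}$.

Since $x''$ has no zeros, it is generated by the innovation rule that stays in the better group and plays $s_t=x''_t/b$. A competitor that knows the model can use this rule. Comparing values through (19) proves (21).

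**Step 2: rare changes reveal little.** Let $P_\pm$ be the laws of the history under $\mu_\pm$. Regard $a=(a_t)$ as a sequence on $\mathbb Z$, equal to zero outside $[\![T]\!]$, with Fourier transform $\hat a$. The chain rule and (18) give
$$\operatorname{KL}(P_+\|P_-)=\frac{\Delta^2}2\,\mathbb E_+\big[a^\top\Sigma(x)^{-1}a\big]\le\frac{\Delta^2}{4\pi}\,\mathbb E_+\int_{-\pi}^\pi\frac{|\hat a(\omega)|^2}{1+f(\omega)}\,d\omega.$$
For the inequality, write $a^\top\Sigma^{-1}a=\sup_z(2a^\top z-z^\top\Sigma z)$ and optimize separately at each frequency.

Suppose $a_1,\dots,a_T$ has $S$ constant runs. Then $\sum_t(a_t-a_{t-k})^2\le4kS$. On the band $1/k\le|\omega|\le\pi/k$ we have $|1-e^{ik\omega}|\ge c$, and $1+f\ge cF(k)$ by (5). By Parseval's identity, this band contributes at most $CkS/F(k)$ to the integral.

The frequencies $|\omega|\le1/\ell$ contribute at most $CT/F(\ell)$. Thus, for any power of two $\ell$,
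$$\operatorname{KL}(P_+\|P_-)\le C\Delta^2\Big(\frac T{F(\ell)}+\mathbb E_+S\sum_{k=1,2,4,\dots,\ell}\frac k{F(k)}\Big).\tag{22}$$

**Step 3: conclusion.** Let $R$ be the larger of $1$ and the supremum of $R(\pi,T)$ over admissible means. If $8R/T>\min\{1,\Lambda\}$, then $R\ge cT$. Both claimed bounds then hold for $R$, since $\mathcal R_T(f)\le CT^{2/3}$.

Otherwise take $\Delta=8R/T$. By (21), under both models, $\mathbb EN_{\rm bad}\le T/8$ and $\mathbb ES\le CR$. Consider the event that group $+1$ is played in at least half of the rounds. It has probability at least $3/4$ under $P_+$ and at most $1/4$ under $P_-$. Pinsker's inequality gives $\operatorname{KL}(P_+\|P_-)\ge1/2$.

Let $\ell$ be the largest power of two not exceeding $T/R$. Then (22) yields
$$c\le\frac{R^3}{T^2}\sum_{k=1,2,4,\dots,\ell}\frac k{F(k)}.\tag{23}$$
So some $k\le T/R$ satisfies
$$R^3\ge\frac{c\,T^2F(k)}{k\log T},\qquad\text{and hence also}\qquad R^2\ge\frac{c\,TF(k)}{\log T}.$$
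Together these give $R\ge c\,\mathcal R_T(f)/\sqrt{\log T}$. For large $T$ this exceeds $1$, so $R$ equals the supremum of the regret, and some mean vector attains at least $R/2$.

Finally, if $F(k)\ge c_0k^{2d}$ with $d<1/2$, the sum in (23) is $O((T/R)^{1-2d})$. This gives $R\ge c'T^{(1+2d)/(2+2d)}$. ∎
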